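\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}
\newcommand{\df}{\mathrm{d}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\BM}{\hat{\Sigma}^{\mathrm{BM}}}
\newcommand{\RS}{\Sigma^{\mathrm{RS}}}

\title{\bf Strong law, strong invariance principle, and uncertainty assessment for time in-homogeneous MCMC samplers with non-periodic scans}
\author{Claude}
\date{Autonomous unpublished manuscript}

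\begin{document}
\maketitle

\begin{abstract}
Gibbs and Metropolis within Gibbs samplers apply finitely many reversible kernels in an order specified by a scan. Their limit theory has relied either on a periodic or stationary scan, or on quantitative mixing assumptions. We remove both requirements. For every deterministic scan that uses each kernel at bounded intervals, we prove the strong law of large numbers (SLLN) for every integrable function, together with a weak type $(1,1)$ maximal inequality. The kernels only need to be jointly ergodic, with spectra bounded away from $-1$. We then show that the sample mean is $\sqrt n$-consistent if and only if the function has finite asymptotic variance under the random scan. This one condition yields, for all such scans, a multivariate central limit theorem (CLT), a strong invariance principle (SIP) with Strassen's rate, strong consistency of the batch means estimator for all polynomial batch lengths, and a valid sequential termination rule. These results hold even when no asymptotic covariance matrix exists. Counterexamples show that the SLLN can fail if the intervals are allowed to grow, however slowly, or if reversibility is dropped.
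\end{abstract}

\section{Introduction}

Many Markov chain Monte Carlo (MCMC) algorithms are assembled from kernels $K_1,\dots,K_k$, each reversible with respect to the target distribution. The main examples are Gibbs and Metropolis within Gibbs samplers, in which each kernel updates one block of coordinates. The order in which the kernels are applied is called the scan, and the user has much freedom in choosing it. One may repeat cheap updates \citep{qin}, reshuffle the blocks after each sweep, visit them with prescribed irrational frequencies, or switch between rules during a run. One expects this choice to affect the efficiency of the sampler but not the validity of its output analysis. We prove that this is so for all scans in which each kernel recurs at bounded intervals.

\citet{liqin} developed limit theorems and output analysis for cyclic scans. Their proofs start from the fact that a cyclic chain observed once per cycle is time homogeneous. A non-periodic scan has no such subchain. It gives no identically distributed regeneration tours, and no stationary process to which Birkhoff's theorem applies. Even the consistency of the sample mean requires a new argument.

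Let $\pi$ be a probability measure on a countably generated measurable space $(\mathcal X,\mathcal F)$. A scan is a deterministic sequence $\omega=(\omega_1,\omega_2,\dots)$ in $\{1,\dots,k\}$. The associated chain $\{X_t\}_{t=0}^\infty$ moves from $X_{t-1}$ to $X_t$ according to $K_{\omega_t}$. For an integrable $f:\mathcal X\to\mathbb R^d$, put
\[
\theta=\pi(f)=\int f\,\df\pi,\qquad \hat\theta_n=\frac1n\sum_{t=1}^nf(X_t),\qquad S_n=n(\hat\theta_n-\theta).
\]
The SLLN asserts that $\hat\theta_n\to\theta$ almost surely. For square integrable $f$, let $\Sigma_n=n^{-1}\Var(S_n)$, computed with $X_0\sim\pi$. These matrices need not converge, so the CLT takes the form
\begin{equation}\label{eq:clt}
\sqrt n\,\Sigma_n^{-1/2}(\hat\theta_n-\theta)\xrightarrow{d}\mathcal N(0,I_d).
\end{equation}
By an SIP we mean a construction of i.i.d.\ standard normal vectors $Z_t$ and deterministic matrices $\Gamma_t$ such that, almost surely,
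\begin{equation}\label{eq:sip}
S_n-\sum_{t=1}^n\Gamma_tZ_t=o(\psi(n)),\qquad \psi(n)=\sqrt{n\log\log n}.
\end{equation}
This is the rate that \citet{strassen} obtained for i.i.d.\ variables with two moments.

Earlier results fall into two groups. The first exploits homogeneity in time. For one reversible kernel, \citet{kv} proved the CLT whenever the asymptotic variance is finite, and \citet{brz} proved a converse for irreducible chains. \citet{andrieu} embedded cyclic samplers in homogeneous chains and suggested extending the Kipnis--Varadhan theory to them. \citet{liqin}, building on \citet{bv}, obtained an SIP with a polynomial rate for cyclic chains under polynomial ergodicity, a minorization condition, and more than two moments. If the scan is a stationary random sequence, the scan and the state together form a homogeneous chain. The resulting theorems concern almost every scan and give no information about a specified non-periodic one.

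The second group allows general in-homogeneity but assumes quantitative mixing. It includes CLTs under contraction or maximal correlation bounds \citep{dobrushin,sv,peligrad}, the SIP of \citet{hafouta}, and the SLLN of \citet{lauyano} under drift and minorization conditions. The solidarity theorems of \citet{clm}, \citet{gm}, and \citet{kjq} transfer a positive spectral gap, and hence a CLT, from one scan to another. They give no CLT when the gap is zero.

Our results need neither a periodic or stationary scan nor a rate of mixing. Theorem~\ref{thm:slln} extends the pointwise and maximal ergodic theorems, on all of $L^1(\pi)$, to every scan with bounded gaps. Theorems~\ref{thm:clt} and~\ref{thm:sip} show that finiteness of the random scan asymptotic variance is necessary for $\sqrt n$-consistency under any one such scan, and sufficient for \eqref{eq:clt} and \eqref{eq:sip} under all of them. To our knowledge, none of these statements was known. The rate in \eqref{eq:sip} is weaker than that of \citet{liqin}, as it must be under two moments. They also allow non-reversible kernels, but we show that this is impossible for general scans.

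The proofs use the forward-backward martingale method \citep{lz,wu} and two further ideas. First, to average a function $w\ge1$, we slow the random scan chain down by the factor $w$ and use the resolvents of the slowed chain as truncation weights. This turns an $L^1$ problem into an $L^2$ estimate. The spectral summation over dyadic scales that follows is in the spirit of \citet{gaposhkin}. Second, a minimax argument gives an approximate solution of the Poisson equation that looks only finitely many steps ahead and works for all scans at once.

For uncertainty assessment, the strong consistency of batch means is usually deduced from an SIP with a polynomial rate \citep{jones,fj,vfj}. In \citet{liqin}, this restricts the batch length $n^\kappa$ to $\kappa>1/2$. We use the truncation weights instead and allow every $\kappa\in(0,1)$. We also validate the fixed volume termination rule \citep{gw,vfj}. When $\Sigma_n$ does not converge, we do so after an arbitrarily small randomization of the tolerance.

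Section~\ref{sec:pre} states the assumptions and the basic martingale estimates. Section~\ref{sec:main} contains the limit theorems and their applications. Section~\ref{sec:ex} gives examples and counterexamples. The remaining proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Reversible kernels and the random scan}

Write $\mathbb N=\{0,1,\dots\}$, $|\cdot|$ for the Euclidean norm, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$. A kernel $K$ acts on functions by $Kg(x)=\int g(y)K(x,\df y)$. It is reversible if the measure $\pi(\df x)K(x,\df y)$ is symmetric, and it is then a self-adjoint contraction of $L^2(\pi)$. The random scan kernel is $\bar K=k^{-1}\sum_iK_i$. Put
\[
L_i=I-K_i,\qquad L=I-\bar K,\qquad \En_i(g)=\langle g,L_ig\rangle,\qquad \En(g)=\langle g,Lg\rangle .
\]

\begin{condition}\label{con:ker}
\textup{(i)} Each $K_i$ is reversible, and there is $\delta\in(0,1]$ such that $\langle g,K_ig\rangle\ge-(1-\delta)\|g\|^2$ for all $i$ and $g\in L^2(\pi)$.
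\textup{(ii)} If $\En(g)=0$, then $g$ is $\pi$-a.e.\ constant.
\end{condition}

Part (i) holds with $\delta=1$ for Gibbs updates, and part (ii) holds if $\bar K$ is irreducible. By the spectral theorem,
\begin{equation}\label{eq:basic}
\En_i(g)\le k\En(g),\qquad \|L_ig\|^2\le2\En_i(g)\le4\|g\|^2,\qquad \|g\|^2-\|K_ig\|^2\ge\delta\En_i(g).
\end{equation}

Let $H$ be the space of mean zero functions in $L^2(\pi)$. The operator $L$ is injective on $H$. The space $H_{-1}=L^{1/2}H$ is dense in $H$, and is a Hilbert space under the norm $\|r\|_{-1}=\|L^{-1/2}r\|$. The subspace $LH$ is dense in $H_{-1}$. A function $r\in H$ lies in $H_{-1}$ if and only if $|\langle r,g\rangle|\le c\,\En(g)^{1/2}$ for some $c$ and all $g$, and the least such $c$ is $\|r\|_{-1}$. In particular,
\begin{equation}\label{eq:dual}
\|r\|^2\le2\|r\|_{-1}^2,\qquad \|Lg\|_{-1}^2=\En(g),\qquad \|L_ig\|_{-1}\le k\,\En(g)^{1/2}.
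\end{equation}
Thus each $K_i$ is bounded on $H_{-1}$. The asymptotic variance of $r\in H$ under $\bar K$ is finite exactly when $r\in H_{-1}$, and it then equals $2\|r\|_{-1}^2-\|r\|^2$ \citep{kv}. By Condition~\ref{con:ker}, this is at least $\delta\|r\|_{-1}^2$.

\subsection{Time in-homogeneous chains driven by a scan}

Fix an integer $\ell\ge k$. Let $\Omega$ be the set of scans in which any $\ell$ consecutive terms contain all of $1,\dots,k$. It is compact in the product topology, and the shift $(T\omega)_t=\omega_{t+1}$ maps it into itself.

\begin{condition}\label{con:scan}
The scan $\omega$ belongs to $\Omega$.
\end{condition}

Conditions~\ref{con:ker} and~\ref{con:scan} are assumed everywhere except in Section~\ref{sec:ex}. The letter $C$ denotes a constant that depends only on $k,\ell,\delta,d$ and may change between occurrences. A random scan that is independent of the chain's other randomness, and lies in $\Omega$, is covered by conditioning. Scans that depend on the past states are not covered; they can destroy ergodicity \citep{lrr}.

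For $\omega\in\Omega$ and $g_1,\dots,g_{\ell+1}\in L^2(\pi)$,
\begin{equation}\label{eq:window}
\En(g_1)\le C\sum_{t=1}^\ell\left\{\En_{\omega_t}(g_t)+\|g_{t+1}-g_t\|^2\right\}.
\end{equation}
Indeed, each $i$ equals $\omega_t$ for some $t\le\ell$, and $\En_i(g_1)\le2\En_i(g_t)+4\|g_t-g_1\|^2$. Estimates of this type also underlie \citet{gm}.

Write $P_t=K_{\omega_t}$. Unless an initial distribution is specified, $\Prob$ and $\E$ refer to $X_0\sim\pi$. We enlarge the probability space by i.i.d.\ uniform variables $U_1,U_2,\dots$, independent of the chain. An initial distribution $\nu$ is \emph{admissible} if the mass of the $\pi$-singular part of $\nu P_1\cdots P_t$ tends to zero. Every $\nu\ll\pi$ is admissible, and for the usual Gibbs samplers every $\nu$ is (Section~\ref{ssec:covered}).

\begin{lemma}\label{lem:transfer}
Let $\mathcal T_s=\sigma(X_t,U_{t+1}:t\ge s)$. Let $Y_n$ be random vectors such that, for infinitely many $s$, there are $\mathcal T_s$-measurable $Y_n^s$ with $Y_n-Y_n^s\to0$ pointwise. If $Y_n\to0$ almost surely (resp.\ in probability) when $X_0\sim\pi$, then the same holds under every admissible initial distribution.
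\end{lemma}

\begin{proof}
On $\mathcal T_s$, the law of the process started from $\nu$ is the sum of a measure that is absolutely continuous with respect to $\Prob$ and a measure whose mass tends to zero as $s\to\infty$.
\end{proof}

Let $\mathcal M_i$ be the space of $\xi\in L^2(\pi(\df x)K_i(x,\df y))$ such that $\int\xi(x,y)K_i(x,\df y)=0$ for $\pi$-a.e.\ $x$. We also write $\|\xi\|$ for its norm. By reversibility, the conditional law of $X_{t-1}$ given $X_t,X_{t+1},\dots$ is $P_t(X_t,\cdot)$. Hence, for $\xi_t\in\mathcal M_{\omega_t}$, the variables $\xi_t(X_{t-1},X_t)$ are martingale differences, and the variables $\xi_t(X_t,X_{t-1})$ are reversed martingale differences. A sequence has \emph{finite range} if it takes only finitely many values.

\begin{lemma}\label{lem:fb}
Let $r_t\in H_{-1}$ for $t\in\mathbb N$, and let $g\in L^2(\pi)$.
\begin{enumerate}
\item[(i)] There are $\xi_t,\eta_t\in\mathcal M_{\omega_t}$ and $\phi_t\in L^2(\pi)$, with $\phi_0=0$, such that for $t\ge1$,
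\begin{gather*}
r_t(X_t)=\xi_t(X_{t-1},X_t)+\eta_t(X_t,X_{t-1})+\phi_t(X_t)-\phi_{t-1}(X_{t-1})\quad\text{a.s.},\\
\|\xi_t\|^2+\|\eta_t\|^2+\|\phi_t\|^2\le C\sum_{\max(0,t-\ell)<s\le t}\|r_s\|_{-1}^2 .
\end{gather*}
If $\{r_t\}$ has finite range, so does $\{(\xi_t,\eta_t,\phi_t)\}$.
\item[(ii)] For $0\le s\le n$, $\ \E\max_{s\le m\le n}\left|\sum_{t=s}^mr_t(X_t)\right|^2\le C\sum_{t=s}^n\|r_t\|_{-1}^2$.
\item[(iii)] For $n\ge1$, $\ \E\max_{t\le n}|g(X_t)-g(X_0)|^2\le Cn\,\En(g)$.
\end{enumerate}
\end{lemma}

Lemma~\ref{lem:fb} is proved in Appendix~\ref{app:fb}. The function $r_t$ is split into one piece for each kernel, and each piece is carried forward until its kernel is next used.

\section{Main Results}\label{sec:main}

\subsection{The SLLN and the maximal inequality}\label{ssec:slln}

\begin{theorem}\label{thm:slln}
Suppose that $\pi(|f|)<\infty$. Under every admissible initial distribution, $\hat\theta_n\to\theta$ almost surely. Moreover, when $X_0\sim\pi$, for all $\lambda>0$,
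\[
\Prob\left(\sup_{n\ge1}\frac1n\sum_{t=1}^n|f(X_t)|>\lambda\right)\le\frac{C\,\pi(|f|)}{\lambda}.
\]
\end{theorem}

The proof rests on the following weights.

\begin{lemma}\label{lem:weights}
Let $w:\mathcal X\to[1,\infty)$ be integrable. There are measurable functions $u_j:\mathcal X\to[0,1]$, $j\in\mathbb N$, such that
\begin{enumerate}
\item[(i)] $wu_j=1-2^jLu_j$;
\item[(ii)] $\sum_j2^j\En(u_j)\le4\{\pi(w)-1\}$;
\item[(iii)] $u_j\to1/\pi(w)$ $\pi$-a.e., and $\pi(\inf_ju_j<1/2)\le2\{\pi(w)-1\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Markov kernel $K_w=w^{-1}\bar K+(1-w^{-1})I$ is reversible with respect to the finite measure $\pi_w=w\pi$. The operator $B=I-K_w=w^{-1}L$ is self-adjoint on $L^2(\pi_w)$, with quadratic form $\En$. In particular, $K_w$ is ergodic. Define
\[
u_j=(I+2^jB)^{-1}(1/w)=\sum_{m=0}^\infty(1-\varrho_j)\varrho_j^mK_w^m(1/w),\qquad \varrho_j=\frac{2^j}{1+2^j}.
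\]
Then $0\le u_j\le1$, and multiplying $u_j+2^jBu_j=1/w$ by $w$ gives (i).

We have $1-u_j=(I+2^jB)^{-1}(1-1/w)$. Let $\mathfrak m$ be the spectral measure of $1-1/w$ for $B$. Its total mass is $\pi\{(w-1)^2/w\}\le\pi(w)-1$, and
\[
\sum_j2^j\En(u_j)=\int\sum_j\frac{2^ja}{(1+2^ja)^2}\,\mathfrak m(\df a).
\]
The integrand vanishes at $a=0$. For $a>0$ it is at most $\sum_j\min\{2^ja,(2^ja)^{-1}\}\le4$. This proves (ii).

We now use Hopf's ergodic theorem and maximal inequality \citep[see][]{krengel}. For nonnegative $g\in L^1(\pi_w)$, they state that the Ces\`aro means of $K_w^mg$ converge a.e.\ to $\pi_w(g)/\pi_w(1)$, and that their supremum exceeds $\lambda$ on a set of $\pi_w$-measure at most $\pi_w(g)/\lambda$. Both statements pass to Abel means. Take $g=1-1/w$, whose Abel means are $1-u_j$. Since $\pi_w(g)=\pi(w)-1$ and $\pi\le\pi_w$, we obtain (iii).
\end{proof}

For i.i.d.\ sampling, $u_j$ is proportional to $1/(1+2^{-j}w)$. So $wu_j$ may be viewed as Kolmogorov's truncation of $w$ at level $2^j$, adapted to the dynamics.

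\begin{proof}[Proof of Theorem~\ref{thm:slln}]
Let $w$ and $u_j$ be as in Lemma~\ref{lem:weights}, and put $\bar w_n=n^{-1}\sum_{t=1}^nw(X_t)$. Define
\[
\alpha_j=\max_{n\le2^j}\left|\sum_{t=1}^nLu_j(X_t)\right|,\qquad \beta_j=\max_{t\le2^j}|u_j(X_t)-u_j(X_0)|.
\]
By Lemma~\ref{lem:fb}-(ii) and (iii), \eqref{eq:dual}, and Lemma~\ref{lem:weights}-(ii),
\begin{equation}\label{eq:ab}
\E\sum_j(\alpha_j^2+\beta_j^2)\le C\sum_j2^j\En(u_j)\le C\{\pi(w)-1\}.
\end{equation}
Let $2^{j-1}<n\le2^j$. Lemma~\ref{lem:weights}-(i) gives $|n^{-1}\sum_{t=1}^n(wu_j)(X_t)-1|\le2\alpha_j$. As $w$ is positive,
\begin{equation}\label{eq:sandwich}
\{u_j(X_0)-\beta_j\}\bar w_n\le1+2\alpha_j,\qquad \{u_j(X_0)+\beta_j\}\bar w_n\ge1-2\alpha_j .
\end{equation}
Almost surely, $\alpha_j\to0$, $\beta_j\to0$, and $u_j(X_0)\to1/\pi(w)$. Hence $\bar w_n\to\pi(w)$. Every real integrable function is a difference of two such functions $w$, so the SLLN holds when $X_0\sim\pi$. Lemma~\ref{lem:transfer} extends it to admissible initial distributions.

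If $\alpha_j\le1/2$, $\beta_j\le1/4$, and $u_j(X_0)\ge1/2$ for all $j$, then $\sup_n\bar w_n\le8$ by \eqref{eq:sandwich}. By \eqref{eq:ab} and Lemma~\ref{lem:weights}-(iii), these conditions fail with probability at most $C\{\pi(w)-1\}$. Taking $w=1+7|f|/\lambda$ gives the maximal inequality.
\end{proof}

We shall often need a version in which the function depends on time.

\begin{lemma}\label{lem:varying}
Let $\{h_t\}$ be a sequence in $L^1(\pi)$ with finite range, and let $\tilde h_t=h_t-\pi(h_t)$. As $n\to\infty$,
\[
\frac1n\sum_{t=0}^{n-1}\tilde h_t(X_t)\to0\ \text{ a.s.},\qquad \sup_{s\in\mathbb N}\E\left|\frac1n\sum_{t=s}^{s+n-1}\tilde h_t(X_t)\right|\to0 .
\]
\end{lemma}

\begin{proof}
The space $H_{-1}$ is dense among the mean zero functions in $L^1(\pi)$. Given $\epsilon>0$, we can therefore find $\{r_t\}\subset H_{-1}$ with finite range and a function $g$ such that $|\tilde h_t-r_t|\le g$ and $\pi(g)\le\epsilon$. Both claims hold for $\{r_t\}$ by Lemma~\ref{lem:fb}-(ii); for the first, note that $\sum_j4^{-j}\E\max_{n\le2^j}|\sum_{t\le n}r_t(X_t)|^2<\infty$. The errors contribute at most $\epsilon$, by Theorem~\ref{thm:slln} for $g$ and by $\E g(X_t)=\pi(g)$.
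\end{proof}

\subsection{A necessary and sufficient condition for the multivariate CLT}\label{ssec:clt}

\begin{condition}\label{con:f}
Each coordinate of $f-\theta$ lies in $H_{-1}$. Equivalently, $\pi(|f|^2)<\infty$ and the asymptotic covariance matrix $\RS$ of $f$ under the random scan is finite.
\end{condition}

If $\bar K$ has a spectral gap, this just says that $\pi(|f|^2)<\infty$. Let $\Psi$ be the covariance matrix of $f$ under $\pi$, and let $\preceq$ denote the positive semidefinite order.

\begin{theorem}\label{thm:clt}
Suppose that $\pi(|f|)<\infty$, and fix an admissible initial distribution. Then $\sqrt n(\hat\theta_n-\theta)$ is bounded in probability if and only if Condition~\ref{con:f} holds. In that case, for all $n\ge1$,
\begin{equation}\label{eq:varbounds}
(\delta/2)\,\Psi\preceq\Sigma_n\preceq C\,\RS ,
\end{equation}
and the CLT \eqref{eq:clt} holds provided that $\Psi$ is positive definite.
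\end{theorem}

Condition~\ref{con:f} does not involve the scan. So a $\sqrt n$-CLT for a given function, proved by any method for one scan with bounded gaps, passes to the random scan and to every other scan with bounded gaps. In particular, for kernels satisfying Condition~\ref{con:ker}, the hypotheses of the CLT in \citet{liqin} imply Condition~\ref{con:f}.

Theorem~\ref{thm:clt} is proved in Appendix~\ref{app:clt}. The necessity argument is a time dependent counterpart of the characteristic function method of \citet{brz}. The lower bound in \eqref{eq:varbounds} is an information inequality in the spirit of \citet{gmw}. The CLT follows from the SIP below, while \eqref{eq:varbounds} is proved independently of the SIP.

\subsection{The multivariate strong invariance principle}\label{ssec:sip}

\subsubsection{Statement of the SIP}

\begin{theorem}\label{thm:sip}
Assume Condition~\ref{con:f}. There are a bounded sequence of deterministic symmetric matrices $\Gamma_t$ and random vectors $Z_t$, which are functions of the chain and of $\{U_t\}$, with the following properties. Under every admissible initial distribution, the $Z_t$ are i.i.d.\ standard normal, the SIP \eqref{eq:sip} holds, and $G_n=\sum_{t=1}^n\Gamma_tZ_t$ satisfies
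\begin{equation}\label{eq:wip}
n^{-1/2}\max_{m\le n}|S_m-G_m|\xrightarrow{P}0,\qquad \frac1n\sum_{t=1}^n\Gamma_t^2-\Sigma_n\to0 .
\end{equation}
If every finite word has a limiting frequency in $\omega$, then $\Sigma_n$ converges to a matrix $\Sigma$. If $\omega$ is periodic, one may take $\Gamma_t=\Sigma^{1/2}$ for all $t$.
\end{theorem}

\begin{remark}
For $d=1$ and $\Psi>0$, Theorem~\ref{thm:sip} gives $\limsup_nS_n/\sqrt{2n\Sigma_n\log\log n}=1$ almost surely. With constant $\Gamma_t$, the rate in \eqref{eq:sip} cannot be improved under Condition~\ref{con:f}, even for i.i.d.\ sampling \citep{major}.
\end{remark}

\subsubsection{A local martingale construction}

Call a function on $\Omega$ \emph{local} if it depends on finitely many coordinates. For $u:\Omega\to H_{-1}$, define
\[
\A u(\omega)=u(\omega)-K_{\omega_1}u(T\omega).
\]
The equation $\A u=r$ is the Poisson equation for all scans simultaneously. It may have no solution, but it has local approximate solutions.

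\begin{lemma}\label{lem:poisson}
For $r\in H_{-1}$ and $\epsilon>0$, there is a local $u:\Omega\to H_{-1}$ such that
\[
\limsup_{n\to\infty}\ \sup_{\omega\in\Omega}\ \frac1n\sum_{t=1}^n\|r-\A u(T^t\omega)\|_{-1}^2\le\epsilon^2 .
\]
\end{lemma}

\begin{proof}
Fix a $T$-invariant probability measure $\mu$ on $\Omega$. Let $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ be the inner product and norm of $L^2(\mu;H)$. We first show that the bounded operator $\A$ has dense range in $L^2(\mu;H_{-1})$. This step is of the kind used in non-reversible Kipnis--Varadhan theory \citep{htv,klo}.

Let $u\in L^2(\mu;H)$. The identity $2\langle a,a-b\rangle=\|a\|^2-\|b\|^2+\|a-b\|^2$, the invariance of $\mu$, and \eqref{eq:basic} give
\[
2\langle u,\A u\rangle_\mu\ge\delta\int\En_{\omega_1}(u(T\omega))\,\mu(\df\omega)+\|\A u\|_\mu^2 .
\]
We also have
\begin{equation}\label{eq:split}
\A u=(u-u\circ T)+L_{\omega_1}(u\circ T).
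\end{equation}
Hence $\|u-u\circ T\|_\mu^2\le C\langle u,\A u\rangle_\mu$ by \eqref{eq:basic}. Apply \eqref{eq:window} with $g_t=u(T^t\omega)$ and integrate to get
\begin{equation}\label{eq:coercive}
\|L^{1/2}u\|_\mu^2\le C\langle u,\A u\rangle_\mu .
\end{equation}

Suppose that $z\in L^2(\mu;H)$ satisfies $\langle L^{-1/2}\A u,z\rangle_\mu=0$ for all $u\in L^2(\mu;H_{-1})$. For $\lambda>0$, let $\Pi$ be the spectral projection of $L$ for the interval $(\lambda,2]$, and take $u=L^{-1/2}\Pi z$. The values of $L^{-1/2}(u-u\circ T)$ lie in the range of $\Pi$, so they are orthogonal to those of $z-\Pi z$. By \eqref{eq:split},
\[
0=\langle\A u,u\rangle_\mu+\langle L^{-1/2}L_{\omega_1}(u\circ T),\,z-\Pi z\rangle_\mu .
\]
By \eqref{eq:dual}, the last term is at most $k\|\Pi z\|_\mu\|z-\Pi z\|_\mu$ in absolute value. Then \eqref{eq:coercive} gives $\|\Pi z\|_\mu\le C\|z-\Pi z\|_\mu$. As $\lambda\downarrow0$, we have $\Pi z\to z$, because $L$ is injective on $H$. Thus $z=0$, and the range is dense.

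For local $u$, put $F(u,\mu)=\int\|r-\A u\|_{-1}^2\,\df\mu$. Local functions are dense in $L^2(\mu;H_{-1})$, so $\inf_uF(u,\mu)=0$ for each invariant $\mu$. The function $F$ is convex in $u$. It is affine and weakly continuous in $\mu$, since the integrand is local. The invariant measures form a compact convex set. The minimax theorem of \citet{fan} therefore gives
\[
\inf_u\max_\mu F(u,\mu)=\max_\mu\inf_uF(u,\mu)=0 .
\]
Choose a local $u$ with $\max_\mu F(u,\mu)\le\epsilon^2$. For any sequence $\omega^{(n)}\in\Omega$, every weak limit point of the empirical measures of $T\omega^{(n)},\dots,T^n\omega^{(n)}$ is invariant. The lemma follows by compactness.
\end{proof}

To control errors almost surely, we use a bounded law of the iterated logarithm.

\begin{lemma}\label{lem:lil}
Let $\{D_t\}$ be real square integrable martingale differences, or reversed martingale differences, whose laws form a finite set. Suppose that their conditional variances $v_t$ satisfy $\limsup_nn^{-1}\sum_{t=1}^nv_t\le\sigma^2$ almost surely, for a constant $\sigma\geq 0$. Then $\limsup_n|\sum_{t=1}^nD_t|/\psi(n)\le25\sigma$ almost surely.
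\end{lemma}

In our applications the conditional variances are merely integrable functions of the chain. This is where the full strength of Theorem~\ref{thm:slln} is needed.

\begin{lemma}\label{lem:mart}
Assume Condition~\ref{con:f}, and let $\epsilon>0$. There are bounded functions $g_t:\mathcal X\to\mathbb R^d$, of the form $g_t=g(T^t\omega)$ with $g$ local, such that
\[
\zeta_t=g_t(X_t)-P_tg_t(X_{t-1}),\qquad M_n=\sum_{t=1}^n\zeta_t,\qquad R_n=S_n-M_n
\]
have the following properties.
\begin{enumerate}
\item[(i)] Each coordinate of $R_n$ equals $\sum_{t=1}^n\{\xi_t(X_{t-1},X_t)+\eta_t(X_t,X_{t-1})\}+\phi_n(X_n)-\phi_0(X_0)$. Here $\xi_t,\eta_t\in\mathcal M_{\omega_t}$ and $\phi_t\in L^2(\pi)$ have finite range, and $\limsup_nn^{-1}\sum_{t=1}^n(\|\xi_t\|^2+\|\eta_t\|^2)\le\epsilon^2$.
\item[(ii)] $\limsup_n\sup_sn^{-1}\E\max_{m\le n}|R_{s+m}-R_s|^2\le\epsilon^2$.
\item[(iii)] $\limsup_n|R_n|/\psi(n)\le\epsilon$ almost surely.
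\end{enumerate}
\end{lemma}

Let $\Sigma_{s,p}=p^{-1}\Var(S_{s+p}-S_s)$. This is the matrix $\Sigma_p$ for the scan $T^s\omega$, so it satisfies \eqref{eq:varbounds}. Let $\mathcal W$ denote the quadratic Wasserstein distance.

\begin{lemma}\label{lem:block}
In the setting of Lemma~\ref{lem:mart}, let $\mu_{s,p,x}$ be the law of $p^{-1/2}(M_{s+p}-M_s)$ given $X_s=x$. Then
\[
\limsup_{p\to\infty}\ \sup_{s\in\mathbb N}\int\mathcal W^2\big(\mu_{s,p,x},\mathcal N(0,\Sigma_{s,p})\big)\,\pi(\df x)\le\epsilon^2 .
\]
\end{lemma}

Lemmas~\ref{lem:lil} to~\ref{lem:block} are proved in Appendix~\ref{app:sip}.

\subsubsection{Establishing the SIP}

We couple successive blocks conditionally on the past, as in \citet{bp}, and then concatenate couplings of increasing accuracy.

\begin{proof}[Proof of Theorem~\ref{thm:sip}]
Fix $\epsilon>0$ and take $M_n$ from Lemma~\ref{lem:mart}. By Lemma~\ref{lem:block}, for every large $p$ the bounded functions $h_s(x)=\mathcal W^2(\mu_{s,p,x},\mathcal N(0,\Sigma_{s,p}))$ satisfy $\sup_s\pi(h_s)\le4\epsilon^2$. Fix such a $p$. For $s\in p\mathbb N$ and $s<t\le s+p$, set $\Gamma_t=\Sigma_{s,p}^{1/2}$.

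An optimal coupling of $\mu_{s,p,x}$ and $\mathcal N(0,\Sigma_{s,p})$ can be chosen measurably in $x$ \citep[Corollary 5.22]{villani}. Take $x=X_s$, and draw the second component of this coupling given that the first equals $p^{-1/2}(M_{s+p}-M_s)$. Then draw $Z_{s+1},\dots,Z_{s+p}$ from the law of i.i.d.\ standard normal vectors, conditioned on $p^{-1/2}\sum_{t=s+1}^{s+p}\Gamma_tZ_t$ being equal to that second component. Both draws can be realized with $U_{s+1}$. Given $\mathcal G_s=\sigma(X_0,\dots,X_s,U_1,\dots,U_s)$, the new vectors are i.i.d.\ standard normal, whatever the value of $X_s$.

The data of a block depend only on a word of fixed length in $\omega$, and we use the same rule for equal words. The errors
\[
e_s=M_{s+p}-M_s-\sum_{t=s+1}^{s+p}\Gamma_tZ_t,\qquad s\in p\mathbb N,
\]
are then martingale differences with finitely many laws, and $\E(|e_s|^2\mid\mathcal G_s)=p\,h_s(X_s)$. Apply Lemma~\ref{lem:varying} to the sequence that equals $h_s$ on $p\mathbb N$ and zero elsewhere. It shows that the averages of these conditional variances have upper limit at most $4p\epsilon^2$. We can thus apply Lemma~\ref{lem:lil} and Doob's inequality to each coordinate of $\{e_s\}$. Within a block, the oscillation of $M_n-G_n$ is $O(1+\max_{t\le n+p}|Z_t|)$, which is $o(\sqrt n)$ almost surely and in $L^2$. Together with Lemma~\ref{lem:mart}, this gives
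\begin{equation}\label{eq:level}
\limsup_n\frac{|S_n-G_n|}{\psi(n)}\le C\epsilon\ \text{ a.s.},\qquad \limsup_n\frac1n\E\max_{m\le n}|S_m-G_m|^2\le C\epsilon^2 .
\end{equation}

For each $j\ge1$, carry out this construction with a block length $p_j\ge j$, and with $\epsilon$ so small that the two bounds in \eqref{eq:level} are less than $1/j$ and $1/j^2$. Denote the resulting error $S_n-G_n$ by $\Delta_n^j$. Choose multiples $n_j$ of $p_1\cdots p_j$, with $n_1\ge16$ and $n_{j+1}\ge4n_j$, such that
\[
\Prob\left(\sup_{n\ge n_j}\frac{|\Delta_n^j|}{\psi(n)}>\frac1j\right)\le2^{-j},\qquad \E\max_{m\le n}|\Delta_m^j|^2\le\frac n{j^2}\quad\text{for }n\ge n_j .
\]
Define $(\Gamma_t,Z_t)$ by the $j$th construction for $n_j<t\le n_{j+1}$, and by the first for $t\le n_1$. Each block of normal vectors is independent of the past, so the $Z_t$ are i.i.d.\ under any initial distribution. The $\Gamma_t$ are bounded by \eqref{eq:varbounds}. For $n_j<n\le n_{j+1}$,
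\[
S_n-G_n=\Delta_{n_1}^1+\sum_{i=1}^j\left(\Delta^i_{\min(n,n_{i+1})}-\Delta^i_{n_i}\right).
\]
Since $\psi(n_{i+1})\ge2\psi(n_i)$, the Borel--Cantelli lemma gives, almost surely,
\[
|S_n-G_n|\le O(1)+4\psi(n)\sum_{i=1}^j\frac{2^{i-j}}i=o(\psi(n)).
\]
The same computation with Minkowski's inequality, and with $\sqrt n$ in place of $\psi(n)$, gives $\E\max_{m\le n}|S_m-G_m|^2=o(n)$. This proves \eqref{eq:sip} and both parts of \eqref{eq:wip} when $X_0\sim\pi$. If $s$ is a block boundary, the $Z_t$ with $t>s$ are $\mathcal T_s$-measurable. So Lemma~\ref{lem:transfer} covers admissible initial distributions.

Suppose that all words have limiting frequencies. Since $\Var(\zeta_t)$ is determined by a word of fixed length, $n^{-1}\Var(M_n)$ converges. By Lemma~\ref{lem:mart}-(ii), for a unit vector $y$, the upper and lower limits of $(y^\top\Sigma_ny)^{1/2}$ differ by at most $2\epsilon$. Hence $\Sigma_n$ converges to some $\Sigma$. If $\omega$ is periodic, then $\Sigma_{s,p}\to\Sigma$ uniformly in $s$, so $\Gamma_t\to\Sigma^{1/2}$. Each coordinate of $\sum_{t\le n}(\Gamma_t-\Sigma^{1/2})Z_t$ is then a Brownian motion evaluated at deterministic times that are $o(n)$. It is negligible in \eqref{eq:sip} and \eqref{eq:wip}.
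\end{proof}

\subsection{Strong consistency of the multivariate batch means estimator}\label{ssec:bm}

Let $b_n$ be the batch length and $a_n=\lfloor n/b_n\rfloor$ the number of batches. Let $\hat\theta_n^{(i)}$ be the average of $f(X_t)$ over $(i-1)b_n<t\le ib_n$. For $a_n\ge2$, define
\[
\BM_n=\frac{b_n}{a_n-1}\sum_{i=1}^{a_n}(\hat\theta_n^{(i)}-\hat\theta_{a_nb_n})(\hat\theta_n^{(i)}-\hat\theta_{a_nb_n})^\top .
\]

\begin{condition}\label{con:batch}
The positive integers $b_n$ are nondecreasing and tend to infinity. For some $\beta<\infty$ and $\kappa<1$, $b_{2n}\le\beta b_n$ and $b_n=O(n^\kappa)$.
\end{condition}

\begin{theorem}\label{thm:bm}
Assume Conditions~\ref{con:f} and~\ref{con:batch}. Under every admissible initial distribution, $\BM_n-\Sigma_n\to0$ almost surely.
\end{theorem}

Thus the usual estimator tracks $\Sigma_n$ even when $\Sigma_n$ oscillates. Any $b_n=\lfloor n^\kappa\rfloor$ with $0<\kappa<1$ is allowed. The rate in \eqref{eq:sip} is too weak to give this result, and the proof in Appendix~\ref{app:bm} returns to Lemmas~\ref{lem:weights} and~\ref{lem:mart}.

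\subsection{A multivariate sequential termination rule}\label{ssec:tr}

Fix $\alpha\in(0,1)$. Let $q_n>0$ converge to the $(1-\alpha)$th quantile of the $\chi^2_d$ distribution; Hotelling quantiles are one choice. The confidence region is
\[
\mathcal C_n=\{x\in\mathbb R^d:n(\hat\theta_n-x)^\top(\BM_n)^{-1}(\hat\theta_n-x)<q_n\},
\]
taken to be empty if $\BM_n$ is singular. Let $\hat{\mathfrak M}_n\ge0$ converge almost surely to a constant $\mathfrak M>0$. Let $n_0$ be such that $a_n\ge2$ for $n\ge n_0$. The fixed volume rule stops at
\[
N(\varepsilon)=\inf\{n\ge n_0:\mathrm{vol}(\mathcal C_n)^{1/d}+n^{-1}\le\varepsilon\hat{\mathfrak M}_n\}.
\]
The effective sample size rule of \citet{vfj} takes $\hat{\mathfrak M}_n=(\det\hat\Psi_n)^{1/(2d)}$, where $\hat\Psi_n$ is the sample covariance matrix. This choice is strongly consistent by Theorem~\ref{thm:slln}.

\begin{theorem}\label{thm:ter}
Assume Conditions~\ref{con:f} and~\ref{con:batch}. Suppose that $\Psi$ is positive definite and that the initial distribution is admissible.
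\begin{enumerate}
\item[(i)] If $\Sigma_n$ converges, then $\mathcal C_{N(\varepsilon)}$ contains $\theta$ with probability tending to $1-\alpha$ as $\varepsilon\to0$.
\item[(ii)] Let $\upsilon>0$, and let $\Upsilon$ be uniform on $[0,\upsilon]$ and independent of everything else. Then, whether or not $\Sigma_n$ converges, $\mathcal C_{N(\varepsilon e^{-\Upsilon})}$ contains $\theta$ with probability tending to $1-\alpha$.
\end{enumerate}
\end{theorem}

If $\Sigma_n$ oscillates, the volume may stay near a fixed tolerance for a long time. The randomization in (ii) makes this unlikely. We do not know whether it can be omitted. The proof is in Appendix~\ref{app:ter}.

\section{Examples and Counterexamples}\label{sec:ex}

\subsection{Gibbs type samplers}\label{ssec:covered}

Condition~\ref{con:ker}-(i) holds for all positive reversible kernels. Besides Gibbs updates, these include Metropolis updates with Gaussian random walk proposals \citep{baxendale}, and hit-and-run and slice updates \citep{ru}. It also holds for any reversible kernel that stays put with probability at least $\delta/2$. No spectral gap is required of the conditional updates.

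Suppose that $\pi$ has a positive density with respect to a product measure, and that each block update draws or proposes from a density. On the event that every block has been redrawn or has accepted a proposal, the law of $X_t$ is absolutely continuous. So every initial distribution is admissible for the Gibbs sampler. The same is true for Metropolis within Gibbs whenever each block eventually accepts a proposal \citep[cf.][]{rr}.

Condition~\ref{con:scan} holds with $\ell=2k-1$ for every concatenation of permutations of $1,\dots,k$. Hence the results apply to each individual sequence of reshuffled sweeps, however it was generated.

The matrices $\Sigma_n$ can indeed oscillate. Take the Gibbs sampler for a product of two measures, and let $f$ depend on the first coordinate only. Repeating the word $12$ gives $\Sigma_n\to2\Psi$, while repeating $122$ gives $\Sigma_n\to3\Psi$. Alternating between the two words over rapidly growing stretches makes both matrices limit points.

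\subsection{Scans with slowly growing gaps}

The constant $\ell$ in Condition~\ref{con:scan} cannot be replaced by any unbounded sequence. The example uses weighted sums of i.i.d.\ variables, as studied by \citet{jop}.

\begin{proposition}
Let $\ell(t)\ge2$ be nondecreasing integers tending to infinity. Consider the two Gibbs updates for the uniform distribution on $[0,1]^2$. There are an integrable $f$ and a scan such that $\{\omega_t,\dots,\omega_{t+\ell(t)-1}\}=\{1,2\}$ for all $t$, and almost surely $\hat\theta_n$ has no finite limit.
\end{proposition}

\begin{proof}
For $j\ge1$, choose $m_j$ such that $h_j=\sum_{m=2}^{m_j}1/m\ge2^j$. Choose multiples $x_j$ of $m_j!$ such that $\ell(x_j)\ge m_j$ and $x_{j+1}\ge m_jx_j$. Stage $j$ consists of the time intervals $(mx_j,(m+1)x_j]$ with $2\le m\le m_j$. On the $m$th interval, repeat the word $12\cdots2$ of length $m$. Outside the stages, repeat $12$. This scan has the required property.

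Let $f$ depend on the first coordinate only. Let it equal $x_j$ on disjoint sets of measure $1/(x_jh_j)$, and zero elsewhere. Then $\pi(f)\le1$. Stage $j$ contains $x_jh_j$ fresh draws of the first coordinate. Independently for each $j$, one of them gives $f=x_j$ with probability at least $1-e^{-1}$. So this happens for infinitely many $j$, almost surely. If the corresponding word occupies $(n,n+m]$, then
\[
(n+m)\hat\theta_{n+m}-n\hat\theta_n=mx_j\ge n/2,\qquad m/n\le1/x_j .
\]
This is incompatible with a finite limit.
\end{proof}

\subsection{Non-reversible kernels}

For periodic scans, Birkhoff's theorem makes $\hat\theta_n$ converge for any kernels that preserve $\pi$. For general scans this fails, even for bounded functions. The mechanism is the divergence of moving averages found by \citet{adj}.

\begin{proposition}
There are two $\pi$-invariant kernels that satisfy all of Condition~\ref{con:ker} except reversibility, a scan with $\ell=3$, and an indicator function $f$, such that $\theta\le1/10$ and $\limsup_n\hat\theta_n\ge1/2$ almost surely.
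\end{proposition}

\begin{proof}
Let $\mathcal X=\mathbb N^{\mathbb Z}$. Under $\pi$, let the coordinates be i.i.d.\ with $\pi(x_0>r)=c/\{(r+2)\log^2(r+2)\}$ for $r\in\mathbb N$. Let $f$ be the indicator of $\{x:x_m>|m|\text{ for some }m\}$. For small $c>0$, a union bound gives $\theta\le1/10$.

Let $(\tau x)_m=x_{m+1}$. Let $K_1$ apply $\tau$, and let $K_2$ apply $\tau^{-1}$, each with probability $1/2$; otherwise they stay put. Then $\langle g,K_ig\rangle\ge0$, and Condition~\ref{con:ker}-(ii) holds because $\tau$ is ergodic. We have $X_t=\tau^{Y_t}X_0$, where $\{Y_t\}$ has independent bounded increments and is independent of $X_0$.

Let $n_j=6\cdot4^j$ for $j\in\mathbb N$. Repeat the word $12$ on each interval $(n_j,2n_j]$, and the word $112$ elsewhere. The integers $y_j=\E Y_{n_j}$ satisfy $y_{j+1}=y_j+2\cdot4^j$. By Hoeffding's inequality and the Borel--Cantelli lemma, almost surely $|Y_t-y_j|\le3^j$ for all $t\in(n_j,2n_j]$ once $j$ is large.

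Let $B_j$ be the event that $x=X_0$ satisfies $x_{y_j+r}>2r$ for some $r$ with $3^j\le r\le4^j$. These events involve disjoint sets of coordinates, so they are independent. The sum $\sum_{r=3^j}^{4^j}\pi(x_0>2r)$ is of order $1/j$, so $\sum_j\Prob(B_j)=\infty$. Thus infinitely many $B_j$ occur. For large $j$, on $B_j$, we have $x_{y_j+r}>2r\ge|y_j+r-Y_t|$ for all $t\in(n_j,2n_j]$. Then $f(X_t)=1$ throughout this interval, and $\hat\theta_{2n_j}\ge1/2$.
\end{proof}

The spectral bound in Condition~\ref{con:ker}-(i) cannot simply be dropped either. If $K_i$ flips the $i$th coordinate of $\{0,1\}^2$, the scan that repeats $1122$ visits only three of the four states.

\bigskip
\noindent{\bf\LARGE Appendix}
\appendix

\section{Proof of Lemma~\ref{lem:fb}}\label{app:fb}

For $g\in L^2(\pi)$, let $\nabla_ig(x,y)=g(y)-K_ig(x)$. Then $\nabla_ig\in\mathcal M_i$ and $\|\nabla_ig\|^2=\langle g,(I-K_i^2)g\rangle$. By Condition~\ref{con:ker}, $J_i=(I+K_i)^{-1}$ is bounded, and
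\begin{equation}\label{eq:gradnorm}
\|\nabla_iJ_ig\|^2=\langle g,L_iJ_ig\rangle\le\En_i(g)/\delta .
\end{equation}
Direct substitution gives
\begin{align}
g(y)-g(x)&=\nabla_iJ_ig(x,y)-\nabla_iJ_ig(y,x),\label{eq:id1}\\
L_ig(y)&=\nabla_iJ_ig(x,y)+\nabla_iJ_iK_ig(y,x).\label{eq:id2}
\end{align}
For martingale differences $D_t$ in either direction of time, Doob's inequality gives
\begin{equation}\label{eq:doob}
\E\max_{m\le n}\left|\sum_{t=1}^mD_t\right|^2\le16\sum_{t=1}^n\E D_t^2 .
\end{equation}
Part (iii) follows from \eqref{eq:id1}, \eqref{eq:gradnorm}, and \eqref{eq:doob}.

For (i), suppose first that $r_s=Lg_s=k^{-1}\sum_iL_ig_s$ with $g_s\in H$. Define
\[
\phi_t=\frac1k\sum_{s=1}^t\ \sum_{i\notin\{\omega_s,\dots,\omega_t\}}L_ig_s,\qquad
y_t=\frac1k\sum_{s=1}^t\Ind\big(\omega_t\notin\{\omega_s,\dots,\omega_{t-1}\}\big)\,g_s ,
\]
where the last set is empty for $s=t$. By Condition~\ref{con:scan}, only indices $s>t-\ell$ contribute to $\phi_{t-1}$, $\phi_t$, and $y_t$. With $i=\omega_t$, we have $\phi_{t-1}+r_t-\phi_t=L_iy_t$. Therefore
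\[
r_t(X_t)=L_iy_t(X_t)-\{\phi_{t-1}(X_t)-\phi_{t-1}(X_{t-1})\}+\phi_t(X_t)-\phi_{t-1}(X_{t-1}).
\]
By \eqref{eq:id1} and \eqref{eq:id2}, the required identity holds with
\[
\xi_t=\nabla_iJ_i(y_t-\phi_{t-1}),\qquad \eta_t=\nabla_iJ_i(K_iy_t+\phi_{t-1}).
\]
The norm bound follows from \eqref{eq:basic}, \eqref{eq:gradnorm}, $\En_i(K_iy_t)\le\En_i(y_t)$, and $\En(g_s)=\|r_s\|_{-1}^2$.

Thus $(\xi_t,\eta_t,\phi_t)$ is a bounded linear function of the $r_s$ with $\max(0,t-\ell)<s\le t$, and this function is determined by the corresponding $\omega_s$. It extends by continuity from $LH$ to $H_{-1}$, and the identity persists in $L^2(\Prob)$. There are only finitely many such linear functions, which proves the claim about finite range.

For (ii), set $r_t=0$ for $t<s$. Then use (i), \eqref{eq:doob}, and $\E\max_{m\le n}\phi_m(X_m)^2\le\sum_{m\le n}\|\phi_m\|^2$. A term with $t=0$ is bounded separately by \eqref{eq:dual}.

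\section{Proof of Theorem~\ref{thm:clt}}\label{app:clt}

\subsection{The variance bounds and sufficiency}

For \eqref{eq:varbounds}, we may take $d=1$ and $\theta=0$ by considering linear combinations. Lemma~\ref{lem:fb}-(ii) gives $\Sigma_n\le C\|f\|_{-1}^2\le C\RS$. In particular, Condition~\ref{con:f} makes $S_n/\sqrt n$ bounded in probability when $X_0\sim\pi$.

For the lower bound, define a martingale by $Y_1=f(X_1)$ and $Y_t=Y_{t-1}+\nabla_iJ_if(X_{t-1},X_t)$, where $i=\omega_t$. We claim that $\E(Y_t\mid X_t)=f(X_t)$. If this holds at time $t-1$, then the Markov property and reversibility give
\[
\E(Y_t\mid X_t)=\{K_if+(I-K_i^2)J_if\}(X_t)=f(X_t).
\]
Hence $\E Y_nS_n=\sum_{t=1}^n\E Y_tf(X_t)=n\|f\|^2$. By \eqref{eq:gradnorm}, $\E Y_n^2\le2n\|f\|^2/\delta$. The Cauchy--Schwarz inequality gives $\Sigma_n\ge\delta\|f\|^2/2$.

For general $d$ and any admissible initial distribution, \eqref{eq:wip} shows that $S_n/\sqrt n$ differs by $o_P(1)$ from a centered normal vector with covariance $\Sigma_n+o(1)$. With \eqref{eq:varbounds}, this proves boundedness in probability, and also \eqref{eq:clt} when $\Psi$ is positive definite.

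\subsection{Necessity}

Again take $d=1$ and $\theta=0$. Suppose that $\{S_n/\sqrt n\}$ is tight under an admissible $\nu$. For some $s$, the measure $\nu P_1\cdots P_s$ dominates a positive multiple of $\rho\pi$, where $\rho$ is a probability density bounded by a constant $B$. After replacing $\omega$ by $T^s\omega$, we may therefore assume that $\nu=\rho\pi$.

By tightness, there is $c>0$ such that $\E_\nu\cos(xS_t/\sqrt t)\ge1/2$ for all $t\ge1$ and $0\le x\le c$. Fix $n$, put $\vartheta=c/\sqrt n$, and define complex functions
\[
\varphi_0=\rho,\qquad \varphi_t=e^{\im\vartheta f}P_t\varphi_{t-1},\qquad \Phi_n=\frac1n\sum_{t=1}^n\varphi_t .
\]
Then $|\varphi_t|\le B$. By reversibility, $\pi(\varphi_t)=\E_\nu e^{\im\vartheta S_t}$, so $\mathrm{Re}\,\pi(\Phi_n)\ge1/2$. Extend the quadratic forms to complex functions by adding their values on the real and imaginary parts. Since $\|\varphi_t\|=\|P_t\varphi_{t-1}\|$, \eqref{eq:basic} gives
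\begin{equation}\label{eq:energy}
\sum_{t=1}^\infty\En_{\omega_t}(\varphi_{t-1})\le B^2/\delta .
\end{equation}
The recursion can be rewritten as
\begin{equation}\label{eq:twist}
(1-e^{-\im\vartheta f})\varphi_t=\varphi_t-\varphi_{t-1}+L_{\omega_t}\varphi_{t-1}.
\end{equation}
Hence $\|\varphi_t-\varphi_{t-1}\|^2\le2B^2\|1-e^{-\im\vartheta f}\|^2+4\En_{\omega_t}(\varphi_{t-1})$. Apply \eqref{eq:window} to $T^s\omega$ with $g_t=\varphi_{s+t-1}$. By convexity and \eqref{eq:energy},
\[
\En(\Phi_n)\le\frac1n\sum_{s=1}^n\En(\varphi_s)\le CB^2\left(n^{-1}+\|1-e^{-\im\vartheta f}\|^2\right)\to0 .
\]
Along a subsequence, $\Phi_n$ converges weakly in $L^2(\pi)$. By Condition~\ref{con:ker}-(ii), the limit is a constant $\Phi$, and $|\Phi|\ge1/2$. Since $|\Phi_n|\le B$, the convergence also holds against integrable test functions.

Let $g$ be real and bounded. Multiply \eqref{eq:twist} by $g$, integrate, sum over $t\le n$, and divide by $\sqrt n$. The Cauchy--Schwarz inequality and \eqref{eq:energy} give
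\[
c\left|\pi\left(\frac{1-e^{-\im\vartheta f}}{\vartheta}\,\Phi_n\,g\right)\right|\le\frac{2B\|g\|}{\sqrt n}+B\{k\En(g)/\delta\}^{1/2}.
\]
By dominated convergence, $(1-e^{-\im\vartheta f})/\vartheta\to\im f$ in $L^1(\pi)$. Passing to the limit,
\[
|\pi(fg)|\le(2B/c)\{k\En(g)/\delta\}^{1/2}.
\]
As $\En(g)\le2\|g\|^2$, taking $g=f\Ind(|f|\le m)$ and letting $m\to\infty$ shows that $f\in L^2(\pi)$. The inequality then extends to all $g\in L^2(\pi)$, so $f\in H_{-1}$.

\section{Proofs for Section~\ref{ssec:sip}}\label{app:sip}

\subsection{Proof of Lemma~\ref{lem:lil}}

We use the truncation of \citet{deacosta}. Fix $\varsigma>\sigma$. For $j\ge2$, put $\tau_j=\varsigma(2^j/\log j)^{1/2}$ and $\lambda_j=\varsigma(2^j\log j)^{1/2}$, so that $\tau_j\lambda_j=\varsigma^22^j$. For $t\le2^j$, let $D_t'$ be $D_t\Ind(|D_t|\le\tau_j)$ minus its conditional mean, and let $D_t''=D_t-D_t'$. Let $D$ run over representatives of the finitely many laws. Since $\tau_j$ grows geometrically,
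\[
\sum_j\lambda_j^{-1}\sum_{t\le2^j}\E|D_t''|\le\frac2{\varsigma^2}\sum_D\E\Big\{|D|\sum_j\tau_j\Ind(\tau_j<|D|)\Big\}<\infty .
\]
So $\sum_{t\le2^j}|D_t''|=o(\lambda_j)$ almost surely.

Theorem 1.6 of \citet{freedman} concerns a martingale with increments bounded by $\tau$. It bounds by $\exp[-x^2/\{2(\tau x+v)\}]$ the probability that the martingale reaches $x$ while the sum of its conditional variances is at most $v$. Apply it to $\pm D_t'$, $t\le2^j$, taken in the direction of the martingale, with $\tau=2\tau_j$, $x=8\lambda_j$, and $v=\varsigma^22^j$. The bound is $j^{-32/17}$, which is summable. The variance condition holds almost surely for large $j$. Hence, in either direction of time, $\max_{n\le2^j}|\sum_{t\le n}D_t|\le17\lambda_j$ eventually. For $2^{j-1}<n\le2^j$, we have $\lambda_j\le(\sqrt2+o(1))\varsigma\psi(n)$. Since $17\sqrt2<25$, letting $\varsigma\downarrow\sigma$ completes the proof.

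\subsection{Proof of Lemma~\ref{lem:mart}}

It suffices to treat $d=1$ and $\theta=0$, and to prove the bounds with $C\epsilon$ in place of $\epsilon$. Take $u$ from Lemma~\ref{lem:poisson} with $r=f$. Put $u_t=u(T^t\omega)$ and $r_t=f-u_t+P_{t+1}u_{t+1}$. Then
\[
f(X_t)=\nabla_{\omega_t}u_t(X_{t-1},X_t)+P_tu_t(X_{t-1})-P_{t+1}u_{t+1}(X_t)+r_t(X_t).
\]
Approximate each of the finitely many values of $u$ by a bounded function, within $\epsilon$ in $L^2(\pi)$. This defines $g$. Decompose $r_t(X_t)$ by Lemma~\ref{lem:fb}-(i). Add $\nabla_{\omega_t}(u_t-g_t)$ to the resulting $\xi_t$, and subtract $P_{t+1}u_{t+1}$ from $\phi_t$. This gives the representation in (i). By Lemmas~\ref{lem:fb}-(i) and~\ref{lem:poisson},
\begin{equation}\label{eq:small}
\limsup_n\sup_s\frac1n\sum_{t=s+1}^{s+n}(\|\xi_t\|^2+\|\eta_t\|^2)\le C\epsilon^2 .
\end{equation}

The function $\phi^*=\max_t|\phi_t|$ is in $L^2(\pi)$, and each $X_t$ has law $\pi$. Hence $\E\max_{s\le t\le s+n}\phi^*(X_t)^2=o(n)$ uniformly in $s$, and $\phi^*(X_n)=o(\sqrt n)$ almost surely. Part (ii) now follows from \eqref{eq:doob} and \eqref{eq:small}.

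The conditional variance of $\xi_t(X_{t-1},X_t)$ is $h_t(X_{t-1})$, where $h_t(x)=\int\xi_t(x,y)^2P_t(x,\df y)$. The sequence $\{h_t\}$ has finite range, and $\pi(h_t)=\|\xi_t\|^2$. The reversed differences are treated in the same way, with $X_t$ in place of $X_{t-1}$. Lemmas~\ref{lem:varying} and~\ref{lem:lil} and \eqref{eq:small} give (iii).

\subsection{Proof of Lemma~\ref{lem:block}}

Let $\Lambda_{s,p}=p^{-1}\Var(M_{s+p}-M_s)$. Fix $y\in\mathbb R^d$, and let $v_t=\E\{(y^\top\zeta_t)^2\mid X_{t-1}\}$. For $s\le m\le s+p$, put
\[
Y_m=\exp\left\{\im p^{-1/2}y^\top(M_m-M_s)+\frac1{2p}\sum_{t=s+1}^mv_t\right\}.
\]
The $\zeta_t$ are uniformly bounded, and so are the $Y_m$. Taylor's formula gives $\E(Y_m\mid X_s,\dots,X_{m-1})=Y_{m-1}+O(p^{-3/2})$ uniformly. Thus $\E(Y_{s+p}\mid X_s)=1+O(p^{-1/2})$. By Lemma~\ref{lem:varying}, $p^{-1}\sum_{t=s+1}^{s+p}v_t-y^\top\Lambda_{s,p}y\to0$ in $L^1$, uniformly in $s$. Writing a hat for the characteristic function, we obtain
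\[
\sup_s\int\left|\hat\mu_{s,p,x}(y)-e^{-y^\top\Lambda_{s,p}y/2}\right|\pi(\df x)\to0 .
\]
By Azuma's inequality, the laws $\mu_{s,p,x}$ have uniformly bounded fourth moments, and so do the laws $\mathcal N(0,\Lambda_{s,p})$. They all lie in one $\mathcal W$-compact set. On this set, the continuous metric $\int|\hat\mu(y)-\hat\mu'(y)|e^{-|y|^2}\df y$ is uniformly equivalent to $\mathcal W$. By dominated convergence in $y$,
\[
\sup_s\int\mathcal W^2\big(\mu_{s,p,x},\mathcal N(0,\Lambda_{s,p})\big)\,\pi(\df x)\to0 .
\]
Finally, take a centered Gaussian pair with the same joint covariance as $p^{-1/2}(M_{s+p}-M_s,S_{s+p}-S_s)$. It shows that
\[
\mathcal W^2\big(\mathcal N(0,\Lambda_{s,p}),\mathcal N(0,\Sigma_{s,p})\big)\le p^{-1}\E|R_{s+p}-R_s|^2 .
\]
The result follows from Lemma~\ref{lem:mart}-(ii) and the triangle inequality.

\section{Proofs for Sections~\ref{ssec:bm} and~\ref{ssec:tr}}

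\subsection{Proof of Theorem~\ref{thm:bm}}\label{app:bm}

For a real sequence $Y=\{Y_n\}$, let $Q_n(Y)=n^{-1}\sum_{i=1}^{a_n}(Y_{ib_n}-Y_{(i-1)b_n})^2$. Its square root is a seminorm. The main step is the following bound.

\begin{lemma}\label{lem:Q}
Assume Condition~\ref{con:batch}. Let $\xi_t\in\mathcal M_{\omega_t}$ have finite range, and put $\sigma^2=\limsup_nn^{-1}\sum_{t=1}^n\|\xi_t\|^2$. Let $D_t=\xi_t(X_{t-1},X_t)$ for all $t$, or $D_t=\xi_t(X_t,X_{t-1})$ for all $t$, and let $Y_n=\sum_{t=1}^nD_t$. Then $\limsup_nQ_n(Y)\le128(\beta+2)\sigma^2$ almost surely.
\end{lemma}

\begin{proof}
For each $j$, partition $\{1,\dots,2^j\}$ into consecutive intervals $W$ of length $b_{2^j}$, the last possibly shorter. Let $D_W^*$ be the largest absolute sum of $D_t$ over a subinterval of $W$. If $2^{j-1}<n\le2^j$, then $b_n\le b_{2^j}\le\beta b_n$. So each batch meets at most two intervals, and each interval meets at most $\beta+2$ batches. Thus
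\begin{equation}\label{eq:Qwin}
Q_n(Y)\le4(\beta+2)\,2^{-j}\sum_W(D_W^*)^2 .
\end{equation}

Let $\tilde X_t=X_{t-1}$ in the forward case, and $\tilde X_t=X_t$ in the reversed case. The conditional variance of $D_t$ is $v_t=h_t(\tilde X_t)$, where $\{h_t\}\subset L^1(\pi)$ has finite range and $\pi(h_t)=\|\xi_t\|^2$. Apply Lemma~\ref{lem:weights} to $w=1+\max_th_t$. At scale $j$, define
\[
\chi_t=\Ind\{2\pi(w)u_j(\tilde X_t)\ge1\},\qquad V_W=\sum_{t\in W}\chi_tv_t .
\]
By Lemma~\ref{lem:weights}-(i),
\[
0\le V_W\le2\pi(w)\sum_{t\in W}(wu_j)(\tilde X_t)=2\pi(w)\Big\{|W|-2^j\sum_{t\in W}Lu_j(\tilde X_t)\Big\}.
\]
Lemmas~\ref{lem:fb}-(ii) and~\ref{lem:weights}-(ii) then give
\begin{equation}\label{eq:V}
\sum_j4^{-j}\sum_W\E V_W^2\le C\pi(w)^2\sum_j\left\{2^{-j}b_{2^j}+2^j\En(u_j)\right\}<\infty .
\end{equation}

Let $m_t=\E\{D_t\Ind(D_t^2\le2^j)\mid\tilde X_t\}$. Since $D_t$ has conditional mean zero, $|m_t|\le2^{-j/2}v_t$. The variables $D_t'=\chi_t\{D_t\Ind(D_t^2\le2^j)-m_t\}$ are martingale differences in the same direction as $D_t$, with conditional variances at most $\chi_tv_t$. With $D$ running over the finitely many laws of the $D_t$,
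\begin{equation}\label{eq:fourth}
\sum_j4^{-j}\sum_{t\le2^j}\E(D_t')^4\le16\sum_D\E\Big\{D^4\sum_j2^{-j}\Ind(D^2\le2^j)\Big\}\le32\sum_D\E D^2<\infty .
\end{equation}
Almost surely, for large $j$, we have $\chi_t=1$ and $D_t^2\le2^j$ for all $t\le2^j$. The first claim follows from \eqref{eq:ab} and Lemma~\ref{lem:weights}-(iii), and the second from $\sum_j2^j\Prob(D^2>2^j)<\infty$. Let $A_W$ be the square of the largest absolute sum of $D_t'$ over a subinterval of $W$. For large $j$, it follows that $(D_W^*)^2\le2A_W+2^{1-j}V_W^2$. By \eqref{eq:V}, almost surely,
\begin{equation}\label{eq:DA}
2^{-j}\sum_W(D_W^*)^2\le2\cdot2^{-j}\sum_WA_W+o(1).
\end{equation}

Let $\mathcal H_W$ be the $\sigma$-field of the martingale filtration just before the first increment in $W$, in the direction of the martingale. Put $B_W=A_W-16V_W$. The conditional Doob inequality gives $\E(B_W\mid\mathcal H_W)\le0$. The Burkholder--Rosenthal inequality \citep[Theorem 21.1]{burkholder} gives
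\[
\E A_W^2\le C\Big\{\E V_W^2+\sum_{t\in W}\E(D_t')^4\Big\}.
\]
For fixed $j$, the variables $B_W-\E(B_W\mid\mathcal H_W)$ are orthogonal. By \eqref{eq:V} and \eqref{eq:fourth}, the second moments of $2^{-j}\sum_W\{B_W-\E(B_W\mid\mathcal H_W)\}$ are summable in $j$. Hence, almost surely,
\[
\limsup_j2^{-j}\sum_WA_W\le16\limsup_j2^{-j}\sum_{t\le2^j}v_t\le16\sigma^2,
\]
where the last step uses Lemma~\ref{lem:varying}. Combining this with \eqref{eq:Qwin} and \eqref{eq:DA} proves the lemma.
\end{proof}

We now prove the theorem. By polarization, we may take $d=1$. Let $X_0\sim\pi$. We have
\[
\BM_n=\frac n{(a_n-1)b_n}\left\{Q_n(S)-\frac{S_{a_nb_n}^2}{na_n}\right\}.
\]
The prefactor tends to one. The last term tends to zero, because $S_n=O(\psi(n))$ by Theorem~\ref{thm:sip} and $a_n$ grows polynomially. So it suffices to show that $Q_n(S)-\Sigma_n\to0$.

Fix $\epsilon>0$ and write $S=M+R$ as in Lemma~\ref{lem:mart}. Let $s(t)$ be the largest multiple of $b_n$ that is less than $t$. Then
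\[
Q_n(M)=\frac1n\sum_{t\le a_nb_n}\zeta_t^2+\frac2n\sum_{t\le a_nb_n}\zeta_t(M_{t-1}-M_{s(t)}).
\]
The first term is $n^{-1}\E M_n^2+o(1)$ almost surely, by the strong law for bounded martingale differences and Lemma~\ref{lem:varying}. For $q\ge2$, Burkholder's inequality bounds the squared $L^q$ norm of a martingale by a constant times the sum of the squared $L^q$ norms of its increments. Using it twice, the second term has $L^q$ norm $O(\sqrt{b_n/n})$. Choosing $q>2/(1-\kappa)$ shows that this term tends to zero almost surely.

Next consider $R$. Let $\phi^*=\max_t|\phi_t|$. For any $B>0$,
\[
Q_n(\{\phi_m(X_m)\})\le\frac{4B^2(a_n+1)}n+\frac4n\sum_{t=0}^n\phi^*(X_t)^2\,\Ind\{\phi^*(X_t)>B\}.
\]
By Theorem~\ref{thm:slln}, and since $B$ is arbitrary, the left side tends to zero. Lemmas~\ref{lem:mart}-(i) and~\ref{lem:Q} then give $\limsup_nQ_n(R)\le512(\beta+2)\epsilon^2$. Also, $\limsup_n|\Sigma_n^{1/2}-(n^{-1}\E M_n^2)^{1/2}|\le\epsilon$ by Lemma~\ref{lem:mart}-(ii). The triangle inequality and $\epsilon\downarrow0$ give $Q_n(S)^{1/2}-\Sigma_n^{1/2}\to0$. As $\Sigma_n$ is bounded, the theorem holds for $X_0\sim\pi$.

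Changing a fixed number of the values $f(X_t)$ changes the seminorm $(\BM_n)^{1/2}$ by $O(n^{-1/2})$. So Lemma~\ref{lem:transfer} applies to $(\BM_n)^{1/2}-\Sigma_n^{1/2}$, and this completes the proof.

\subsection{Proof of Theorem~\ref{thm:ter}}\label{app:ter}

The volume of $\mathcal C_n$ is a constant multiple of $(q_n/n)^{d/2}(\det\BM_n)^{1/2}$. By Theorem~\ref{thm:bm} and \eqref{eq:varbounds}, there is a constant $c>0$ such that, almost surely,
\[
\frac{\mathrm{vol}(\mathcal C_n)^{1/d}+n^{-1}}{\hat{\mathfrak M}_n\lambda_n}\to1,\qquad\text{where }\lambda_n=c\,n^{-1/2}(\det\Sigma_n)^{1/(2d)}.
\]
Define the deterministic time $N_0(\varepsilon)=\inf\{n\ge n_0:\lambda_n\le\varepsilon\}$. By \eqref{eq:varbounds}, $\varepsilon^2N_0(\varepsilon)$ stays bounded away from zero and infinity as $\varepsilon\to0$. The term $n^{-1}$ ensures that $N(\varepsilon)\to\infty$. Hence, for $\gamma\in(0,1)$, almost surely for all small $\varepsilon$,
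\[
N_0(e^\gamma\varepsilon)\le N(\varepsilon)\le N_0(e^{-\gamma}\varepsilon).
\]

Set $\Upsilon=0$ in case (i). Write $N=N(\varepsilon e^{-\Upsilon})$, $N'=N_0(\varepsilon e^{-\Upsilon})$, and $F(x)=\log N_0(\varepsilon e^{-x})$. The function $F$ is nondecreasing. With probability tending to one,
\[
|\log(N/N')|\le F(\Upsilon+\gamma)-F(\Upsilon-\gamma).
\]
In case (i), $\varepsilon^2N_0(\varepsilon)$ converges, so the right side tends to $4\gamma$. In case (ii), its expectation is
\[
\frac1\upsilon\left\{\int_{\upsilon-\gamma}^{\upsilon+\gamma}F(x)\,\df x-\int_{-\gamma}^{\gamma}F(x)\,\df x\right\}\le\frac{2\gamma}\upsilon\{F(\upsilon+1)-F(-1)\},
\]
and the difference in the last braces stays bounded as $\varepsilon\to0$. Since $\gamma$ is arbitrary, $N/N'\to1$ in probability in both cases.

The time $N'$ is independent of the chain and of $\{Z_t\}$, and $N'\ge N_0(\varepsilon)\to\infty$. On the event $|N-N'|\le\gamma N'$,
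\[
|S_N-S_{N'}|\le2\max_{m\le2N'}|S_m-G_m|+\max_{|m-N'|\le\gamma N'}|G_m-G_{N'}|.
\]
The first term is $o_P(\sqrt{N'})$ by \eqref{eq:wip}. Given $N'$, the second has mean square $O(\gamma N')$, because the $\Gamma_t$ are bounded. So $(S_N-S_{N'})/\sqrt{N'}\to0$ in probability. The second part of \eqref{eq:wip} likewise gives $\Sigma_N-\Sigma_{N'}\to0$ in probability. By Theorems~\ref{thm:clt} and~\ref{thm:bm},
\[
\sqrt N\,(\BM_N)^{-1/2}(\hat\theta_N-\theta)\xrightarrow{d}\mathcal N(0,I_d).
\]
Since $q_N$ converges to the $(1-\alpha)$th quantile of $\chi^2_d$, the coverage probability tends to $1-\alpha$.

\end{document}
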